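\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Med}{\operatorname{Med}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Worst-Case Convergence Rate and Almost-Sure Disagreement in\\ Continuous-Time Weighted-Median Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Hendrickx, Chen and Mei proved that the continuous-time weighted-median opinion dynamics converge on every influence network. We determine the worst-case speed of this convergence, including its leading constant. On any network of $n\ge3$ individuals, with any weights, the distance to the limit at time $t$ is at most $C\exp(-(1-\cos\frac{2\pi}{n+2})t)$ times the initial spread of opinions, where $C$ is an absolute constant. The directed cycle has exponent $1-\cos\frac{2\pi}{n}$, so the worst-case exponent is $(1+O(1/n))\,2\pi^2/n^2$. The same comparison with a cycle on $n+2$ nodes holds in discrete time with a common inertia coefficient. For undirected networks, and more generally for networks on which sequential majority updates cannot cycle, we also give a necessary and sufficient graph-theoretic condition for disagreement from almost every initial state in continuous time. It is the absence of a partition into two camps held together by one individual or one pair.
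\end{abstract}

\noindent\emph{Keywords:} Social Networks; Opinion Dynamics; Weighted Median; Convergence Rate; Consensus.

\section{Introduction}

\subsection{Background and Motivations}

In the weighted-median mechanism~\cite{Mei22}, an individual responds to the order of the opinions around them and ignores the distances between those opinions. Han, Hendrickx, Chen and Mei~\cite{Han} added inertia to this mechanism and obtained the differential equation $\dot x=\Med(x;W)-x$. Their main results are that every solution converges, and that all solutions reach consensus exactly when the whole group is the only maximal cohesive set. They also give a sufficient condition for disagreement from almost every initial state.

Two questions remain. The first is how long convergence can take. The proof in~\cite{Han} excludes limit points one at a time and yields no rate. The system switches among many linear regimes, and such switching could conceivably be far slower than any single regime. The second question is which networks disagree almost surely. We answer the first question for all networks, up to a factor $1+O(1/n)$ in the exponent, and the second for a class that contains all undirected networks.

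\subsection{Literature Review}

The original weighted-median model updates one random individual at a time. Its analysis in~\cite{Mei24} rests on decisive links and on the cohesive sets of Morris~\cite{Morris}, and shows that deciding almost-sure disagreement is NP-hard for that model. Later work treats prejudice~\cite{Zhang}, higher-order interactions~\cite{Chen}, and simulations and approximations on large networks~\cite{Mohr}. Closest to the present paper, Cheng and Mei~\cite{Cheng} prove convergence and a criterion for consensus from all initial states in a discrete-time model with individual inertia and a mixture of averaging and median individuals.

With inertia, the discrete-time model is an averaged iteration of a non-expanding map. Its convergence therefore also follows from Ishikawa's theorem~\cite{Ishikawa}, and its increments at step $k$ are $O(k^{-1/2})$~\cite{CSV}. Lins~\cite{Lins} showed that convergent orbits of piecewise affine non-expanding maps converge geometrically, at an unspecified rate. These general results do not use the ordinal structure of the median. To our knowledge, neither the worst-case exponent nor an exact criterion for almost-sure disagreement on undirected networks was known for the model of~\cite{Han}.

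We borrow several ideas. Decomposing a median into Boolean rules, one for each threshold, is classical for stack filters~\cite{Wendt} and was used for median dynamics in~\cite{Amir,Mei24}. Comparison with a one-dimensional model is in the spirit of Andrews and Clutterbuck~\cite{AC}. The autocorrelation inequality~\eqref{eq:BK} goes back to Fej\'er and to Boas and Kac~\cite{BK}. The energy argument for symmetric majority rules is standard~\cite{Hopfield}.

\subsection{Contribution}

Firstly, we strengthen the convergence theorem of~\cite{Han} to the bound
\[
\|x(t)-x^*\|_\infty\le C\,\Big(\max_i x_i(0)-\min_i x_i(0)\Big)\,e^{-(1-\cos\frac{2\pi}{n+2})t},\qquad t\ge0,
\]
for all $n\ge3$, all weights and all initial states (Theorem~\ref{thm:rate}). Up to an absolute factor, no network of $n$ individuals is slower than the directed cycle on $n+2$ individuals. The number $n+2$ cannot be replaced by any number smaller than $n$. The proof compares the rising and the falling opinions with two killed random walks, whose windows have total length at most $n$.

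Secondly, we introduce \emph{pivotal partitions}. On every network, such a partition yields an open set of initial states that lead to consensus. Without one, almost every solution that reaches consensus must oscillate forever. Oscillation is impossible on networks without majority cycles, which include all undirected networks. On these networks, almost-sure disagreement is therefore equivalent to the absence of a pivotal partition (Theorem~\ref{thm:dis}). The criterion detects cases, such as the Petersen graph, that the condition in~\cite{Han} misses.

\subsection{Organization}

Section~2 sets up the model. Section~3 states and proves the main results. Section~4 discusses examples, and Section~5 concludes. The supporting lemmas are proved in the appendices.

\section{Basic Definitions and Model Setup}

Let $\V=\{1,\dots,n\}$ with $n\ge3$, and let $W$ be a row-stochastic matrix with influence network $\G(W)$. For a set $S$, write $w_i(S)=\sum_{j\in S}w_{ij}$, and denote its complement by $\bar S$ and its indicator vector by $\one_S$. We write $\{x>c\}=\{i:x_i>c\}$ and $\Delta(x)=\max_i x_i-\min_i x_i$. A set $S$ is \emph{cohesive} if $w_i(S)\ge1/2$ for all $i\in S$. The network is \emph{undirected} if $d_iw_{ij}=d_jw_{ji}$ for some positive $d_1,\dots,d_n$, that is, if $W$ is a symmetric matrix with its rows normalized.

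\begin{definition}[Model~\cite{Han}]
Let $\Med_i(x;W)$ be the minimizer of $z\mapsto\sum_jw_{ij}|z-x_j|$ that is closest to $x_i$. The continuous-time weighted-median dynamics are
\begin{equation}\label{eq:ct}
\dot x=F(x)-x,
\end{equation}
with $F=\Med(\cdot\,;W)$. The solution starting from $x_0$ is denoted by $\phi(t,x_0)$. The discrete-time dynamics with common inertia $1-h\in(0,1)$ are
\begin{equation}\label{eq:dt}
x(k+1)=F_h(x(k)),\qquad F_h(x)=(1-h)x+hF(x).
\end{equation}
\end{definition}

We will need both systems for a wider class of maps.

\begin{definition}[Min--max map]
Let $T$ be an inclusion-preserving map on the subsets of a finite set $J$, with $T(\emptyset)=\emptyset$ and $T(J)=J$. Its \emph{min--max map} $F:\R^J\to\R^J$ is
\[
F_i(x)=\max_{S:\,i\in T(S)}\ \min_{j\in S}x_j .
\]
\end{definition}

The following properties are proved in Appendix~\ref{app:basic}.

\begin{lemma}[Properties of min--max maps]\label{lem:basic}
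Let $F$ be the min--max map of $T$.
\begin{enumerate}
\item Each $F_i(x)$ is an entry of $x$, and $\{F(x)>c\}=T(\{x>c\})$. Moreover, $F_i(x)\ge\min_{j\in S}x_j$ if $i\in T(S)$, and $F_i(x)\le\max_{j\notin S}x_j$ if $i\notin T(S)$.
\item $F$ preserves order and commutes with every non-decreasing function applied entrywise. The \emph{dual} $x\mapsto-F(-x)$ is the min--max map of $S\mapsto\overline{T(\bar S)}$.
\item For finitely many nested sets $S_m$ and numbers $\alpha_m\ge0$,
\[
F\Big(c\one+\sum_m\alpha_m\one_{S_m}\Big)=c\one+\sum_m\alpha_m\one_{T(S_m)} .
\]
\item $\Med(\cdot\,;W)$ is the min--max map of
\[
T(S)=\{i:w_i(S)>1/2\}\cup\{i\in S:w_i(S)=1/2\}.
\]
It equals its dual, and $S$ is cohesive if and only if $S\subseteq T(S)$.
\end{enumerate}
\end{lemma}

By statement~2, $F$ is non-expanding in $\|\cdot\|_\infty$. Hence~\eqref{eq:ct} has unique global solutions, and Euler's method gives $\phi(t,x_0)=\lim_{h\to0}F_h^{\lfloor t/h\rfloor}(x_0)$. Both systems preserve order, commute with shifts and positive scalings, and keep all opinions in the initial range. By statement~1, along both systems,
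\begin{equation}\label{eq:mono}
\min_{j\in S}x_j\text{ is non-decreasing if }S\subseteq T(S),\qquad
\max_{j\notin S}x_j\text{ is non-increasing if }T(S)\subseteq S.
\end{equation}
Finally, we set
\[
\mu_m=1-\cos\frac{2\pi}{m},\qquad r_m=\big|1-h+he^{2\pi\mathrm i/m}\big|=\sqrt{1-2h(1-h)\mu_m}.
\]

\section{Dynamical Behavior}

\subsection{Lemmas on Opinion Levels}

In this subsection, $F$ is a min--max map on at most $n$ coordinates and $h\in(0,1)$. Call $i$ \emph{rising} at $x$ if $F_i(x)>x_i$, and \emph{falling} if $F_i(x)<x_i$. Define
\[
U(x)=\bigcup_{i\text{ rising}}[x_i,F_i(x)),\qquad
D(x)=\bigcup_{i\text{ falling}}[F_i(x),x_i).
\]
These are the levels that some individual is trying to cross upward and downward, respectively. Both sets only shrink with time.

\begin{lemma}[One-way levels]\label{lem:nested}
Let $x^+=F_h(x)$ and $S=\{x>c\}$. Then $c\notin U(x)$ if and only if $T(S)\subseteq S$. In that case $\{x^+>c\}\subseteq S$ and $c\notin U(x^+)$. Likewise, $c\notin D(x)$ if and only if $S\subseteq T(S)$. In that case $\{x^+>c\}\supseteq S$ and $c\notin D(x^+)$.
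\end{lemma}

\begin{proof}
The equivalences follow from Lemma~\ref{lem:basic}. The set $S^+=\{x^+>c\}$ satisfies $S\cap T(S)\subseteq S^+\subseteq S\cup T(S)$. If $T(S)\subseteq S$, then $T(S^+)\subseteq T(S)\subseteq S^+\subseteq S$. If $S\subseteq T(S)$, then $S\subseteq S^+\subseteq T(S)\subseteq T(S^+)$.
\end{proof}

The main device is a parametrization of each component of $U(x)$ in which nobody aims more than one unit ahead.

\begin{definition}[Profile]
A \emph{profile} of a connected component $[a,b)$ of $U(x)$ is a continuous, non-decreasing map $\ell$ from $\R$ onto $[a,b]$, with finitely many linear pieces, such that for all $j$ and $\xi$,
\begin{equation}\label{eq:profile}
\ell(\xi)>a\ \text{ and }\ x_j\le\ell(\xi)\quad\Longrightarrow\quad F_j(x)\le\ell(\xi+1).
\end{equation}
\end{definition}

The next lemma says that profiles occupy a short window and evolve by a linear rule followed by truncation. Its proof is in Appendix~\ref{app:profile}.

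\begin{lemma}[Evolution of profiles]\label{lem:profile}
Let $I=[a,b)$ be a component of $U(x)$.
\begin{enumerate}
\item The function that equals $a$ on $(-\infty,0]$, equals $b$ on $[1,\infty)$ and is linear in between is a profile of $I$.
\item For every profile $\ell$ of $I$, the interval $\{\xi:a<\ell(\xi)<b\}$ has length at most $p_I$, the number of rising nodes $j$ with $x_j\in I$.
\item Let $\ell$ be a profile of $I$, and put $\tilde\ell(\xi)=(1-h)\ell(\xi)+h\ell(\xi+1)$. For every component $[a',b')\subseteq I$ of $U(F_h(x))$, the function $\max\{a',\min\{\tilde\ell,b'\}\}$ is a profile of that component.
\end{enumerate}
\end{lemma}

Fix a solution $x(k)$ of~\eqref{eq:dt}, and abbreviate $\Delta=\Delta(x(0))$, $\mu=\mu_{n+2}$ and $r=r_{n+2}$. Since $n\ge3$, we have $\mu<0.7$ and hence $2h(1-h)\mu<1/2$. It follows that
\begin{equation}\label{eq:r}
-\ln r\le2h(1-h)\mu,\qquad r\ge1-h\mu\ge1-0.7h .
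\end{equation}
Let $B_k(m)=\binom km h^m(1-h)^{k-m}$, and let
\[
\kappa(k)=|U(x(k))\cap D(x(k))|
\]
be the Lebesgue measure of the levels that are contested in both directions.

\begin{proposition}[Decay of contested levels]\label{prop:kappa}
For all $k\ge0$, $\kappa(k)\le10\Delta r^k$.
\end{proposition}

\begin{proof}
Give each component $I$ of $U(x(0))$ the profile in statement~1 of Lemma~\ref{lem:profile}. By Lemma~\ref{lem:nested}, each component of $U(x(k+1))$ lies in a component of $U(x(k))$, so statement~3 supplies profiles $\ell_I$ at all later steps. Put
\[
\rho_I=\ell_I'\ge0,\qquad E^+(k)=\sum_I\|\rho_I\|_2^2,
\]
where the sum runs over the components of $U(x(k))$. Define $E^-(k)$ in the same way from the solution $-x(k)$ of the dual system. Its set $U$ is $-D(x(k))$, up to finitely many points. Let $p$ and $q$ be the numbers of rising and falling nodes at step $k$, so that $p+q\le n$.

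\emph{Step 1: one direction.} The adjacency matrix of a path on $p$ nodes has largest eigenvalue $2\cos\frac{\pi}{p+1}$. By statement~2 of Lemma~\ref{lem:profile}, for almost every $\xi$ the sequence $(\rho_I(\xi+m))_{m\in\mathbb Z}$ is supported on at most $p$ consecutive integers. Integrating over $\xi\in[0,1)$ gives
\begin{equation}\label{eq:BK}
\int\rho_I(\xi)\rho_I(\xi+1)\,d\xi\le\cos\frac{\pi}{p+1}\,\|\rho_I\|_2^2 .
\end{equation}
The derivatives of the new profiles inside $I$ are restrictions of $(1-h)\rho_I+h\rho_I(\cdot+1)$ to disjoint sets. With $g(y)=1-\cos(\pi/y)$, we obtain for $p\ge1$
\begin{equation}\label{eq:onefront}
E^+(k+1)\le\big(1-2h(1-h)\,g(p+1)\big)E^+(k).
\end{equation}
The same inequality holds for $E^-$, with $q$ in place of $p$.

\emph{Step 2: both directions.} The function $g$ is decreasing and convex on $[2,\infty)$, because
\[
g''(y)=\frac{2\pi}{y^3}\sin\frac\pi y+\frac{\pi^2}{y^4}\cos\frac\pi y>0 .
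\]
For $p,q\ge1$, the mean of $g(p+1)$ and $g(q+1)$ is therefore at least $g(\frac{n+2}{2})=\mu$. By~\eqref{eq:onefront} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:product}
E^+(k+1)E^-(k+1)\le r^4\,E^+(k)E^-(k).
\end{equation}
If $p=0$ or $q=0$, both sides vanish by Lemma~\ref{lem:nested}.

The Cauchy--Schwarz inequality gives
\[
|U(x(k))|=\sum_I\int\rho_I\le\sum_I\sqrt{p_I}\,\|\rho_I\|_2\le\sqrt{pE^+(k)},
\]
and similarly for $D$. Consequently,
\begin{equation}\label{eq:kappaE}
\kappa(k)^4\le|U(x(k))|^2|D(x(k))|^2\le\frac{n^2}{4}E^+(k)E^-(k).
\end{equation}

\emph{Step 3: removing the factor $n^2$.} Let $R_k=\sum_I\rho_I$ at step $k$. Then $R_0\le\Delta\one_{[0,1]}$ and $0\le R_{k+1}\le(1-h)R_k+hR_k(\cdot+1)$. Put $\tau=h(1-h)k$. By Parseval's identity and the bound $1-\cos\omega\ge2\omega^2/\pi^2$ on $[-\pi,\pi]$, for $k\ge1$ we have
\[
E^+(k)\le\|R_k\|_2^2\le\Delta^2\sum_mB_k(m)^2
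\le\frac{\Delta^2}{2\pi}\int_\R e^{-4\tau\omega^2/\pi^2}d\omega=\Delta^2\sqrt{\frac{\pi}{16\tau}} .
\]
The same bound holds for $E^-(k)$.

Let $k_0$ be the first step with $\tau\ge\pi n^2/64$. Then~\eqref{eq:product} and~\eqref{eq:kappaE} give $\kappa(k)\le\Delta r^{k-k_0}$ for $k\ge k_0$. This also holds for $k<k_0$, since $\kappa(k)\le\Delta$. Finally, \eqref{eq:r} and $\mu\le2\pi^2/n^2$ give
\[
-k_0\ln r\le2\mu\Big(\frac{\pi n^2}{64}+\frac14\Big)\le\frac{\pi^3}{16}+0.35<\ln10 .\qedhere
\]
\end{proof}

The last lemma, proved in Appendix~\ref{app:error}, turns this into a bound on the distance to the limit.

\begin{lemma}[From levels to opinions]\label{lem:error}
The solution $x(k)$ converges to a fixed point $x^*$ of $F$. For all $k,s\ge0$, the error $\eta(k)=\|x(k)-x^*\|_\infty$ satisfies
\[
\eta(k+s)\le\kappa(k)+\beta_s\,\eta(k),\qquad\text{where }\beta_s=\sum_{m<n}B_s(m).
\]
\end{lemma}

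\subsection{Main Results}

We begin with the rate of convergence.

\begin{theorem}[Convergence rate]\label{thm:rate}
There is an absolute constant $C$ such that the following statements hold for every $n\ge3$.
\begin{enumerate}
\item Let $F=\Med(\cdot\,;W)$ for an arbitrary row-stochastic $n\times n$ matrix $W$, or more generally let $F$ be a min--max map on at most $n$ coordinates. For every $x_0$ there is an equilibrium $x^*$ of~\eqref{eq:ct} such that
\[
\|\phi(t,x_0)-x^*\|_\infty\le C\,\Delta(x_0)\,e^{-\mu_{n+2}t}\qquad\text{for all }t\ge0 .
\]
\item For the same maps and every $h\in(0,1)$, each solution of~\eqref{eq:dt} has a limit $x^*$, and
\[
\|x(k)-x^*\|_\infty\le C\,\Delta(x(0))\,r_{n+2}^{\,k}\qquad\text{for all }k\ge0 .
\]
\item If $w_{j,j+1}>1/2$ for all $j$, with indices modulo $n$, then there is a non-constant $x_0$ for which these two errors are at least $\frac13\Delta(x_0)e^{-\mu_nt}$ and $\frac13\Delta(x_0)r_n^k$, respectively, at all times.
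\end{enumerate}
\end{theorem}

\begin{proof}
We first prove statement~2. Take $s=\lceil13n/h\rceil$. We have
\[
\beta_s\le10^n\sum_m10^{-m}B_s(m)=10^n(1-0.9h)^s .
\]
Together with~\eqref{eq:r}, this gives
\[
\beta_sr^{-s}\le10^n(1-0.2h)^s\le(10e^{-2.6})^n<\tfrac12,\qquad r^{-s}\le e^{28n\mu}.
\]
Put $\epsilon_k=\eta(k)r^{-k}$. For $k<s$ we have $\epsilon_k\le\Delta r^{-s}$. By Proposition~\ref{prop:kappa} and Lemma~\ref{lem:error},
\[
\epsilon_{k+s}\le10\Delta r^{-s}+\tfrac12\epsilon_k .
\]
Induction yields $\epsilon_k\le20\Delta r^{-s}\le20e^{28n\mu}\Delta$ for all $k$. Since $n\mu\le2\pi^2/n$, the factor $20e^{28n\mu}$ is bounded independently of $n$, $h$ and $F$.

For statement~1, let $x^*_h$ be the limit of~\eqref{eq:dt} started at $x_0$. These fixed points lie in a compact cube, so they converge to a fixed point $x^*$ along some sequence $h\to0$. Apply statement~2 with $k=\lfloor t/h\rfloor$ along that sequence, and note that $r^k\to e^{-\mu t}$.

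In statement~3, $\Med_j(x;W)=x_{j+1}$, so both systems are linear. Take $x_{0,j}=\cos(2\pi j/n)$, the real part of an eigenvector of the shift with eigenvalue $e^{2\pi\mathrm i/n}$. Both solutions tend to $0$. The root mean squares of their entries are $e^{-\mu_nt}/\sqrt2$ and $r_n^k/\sqrt2$, and $\Delta(x_0)\le2$.
\end{proof}

Let $t_n(\varepsilon)$ be the least time after which every solution of~\eqref{eq:ct}, on every network with $n$ nodes, is within $\varepsilon\Delta(x_0)$ of its limit. For $0<\varepsilon<1/3$, Theorem~\ref{thm:rate} gives
\[
\frac{\ln(1/(3\varepsilon))}{\mu_n}\le t_n(\varepsilon)\le\frac{\ln(C/\varepsilon)}{\mu_{n+2}},
\qquad\text{so}\qquad
t_n(\varepsilon)=\frac{n^2}{2\pi^2}\Big(1+O\big(\tfrac1n\big)\Big)\Big(\ln\frac1\varepsilon+O(1)\Big).
\]

We now turn to consensus and disagreement for~\eqref{eq:ct}. From here on, $F=\Med(\cdot\,;W)$, and $T$ is the map in statement~4 of Lemma~\ref{lem:basic}.

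\begin{definition}[Pivotal partition]\label{def:pivotal}
A partition $\V=P\cup M\cup N$, where $P$ and $N$ may be empty, is \emph{pivotal} if
\begin{enumerate}
\item[(a)] $P\cup M$ and $N\cup M$ are cohesive;
\item[(b)] neither $P$ nor $N$ contains a non-empty cohesive set;
\item[(c)] either $|M|=1$, or $M=\{u,v\}$ with $w_u(N\cup\{v\})>1/2$ and $w_v(P\cup\{u\})>1/2$.
\end{enumerate}
\end{definition}

\begin{definition}[Majority cycle and oscillation]
A \emph{move} changes a set $S\subseteq\V$ by adding a node $i\notin S$ with $w_i(S)>1/2$, or by removing a node $i\in S$ with $w_i(\bar S)>1/2$. A \emph{majority cycle} is a non-empty sequence of moves that returns to its starting set. A solution with limit $x^*$ \emph{oscillates} if some $x_i(t)-x_i^*$ takes both strictly positive and strictly negative values at arbitrarily large times.
\end{definition}

\begin{theorem}[Consensus and disagreement]\label{thm:dis}
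Consider~\eqref{eq:ct} with the influence matrix $W$.
\begin{enumerate}
\item If $\G(W)$ has a pivotal partition, then consensus is reached from a non-empty open set of initial states.
\item If $\G(W)$ has no pivotal partition, then for almost every initial state the solution converges to a disagreement equilibrium or oscillates.
\item Suppose that $\G(W)$ has no majority cycle, which is the case whenever it is undirected. Then no solution oscillates, and each solution satisfies $\|x(t)-x^*\|_\infty=o(t^ne^{-t})$. In particular, almost every solution converges to a disagreement equilibrium if and only if $\G(W)$ has no pivotal partition.
\end{enumerate}
\end{theorem}

The proof uses two more lemmas, proved in Appendices~\ref{app:null} and~\ref{app:backward}. The second relies on the uniformity of the bound in Theorem~\ref{thm:rate}.

\begin{lemma}[Exceptional initial states]\label{lem:null}
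There is a null set $Z\subset\R^n$ such that every solution with $x(0)\notin Z$ has the following property. If $x_i(m)+x_j(m)=2c$ for some integer $m\ge0$ and some nodes $i,j$, possibly equal, then no node $k\notin\{i,j\}$ satisfies $e^t(x_k(t)-c)\to0$.
\end{lemma}

\begin{lemma}[Positive solutions of the reversed system]\label{lem:backward}
Let $G$ be a min--max map on a non-empty finite set $J$. If $\chi:[0,\infty)\to(0,\infty)^J$ solves $\dot\chi=-G(\chi)$, then some $i\in J$ satisfies $G_i(\chi(t))=\chi_i(t)$ for all large $t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dis}]
(1) Write $M=\{u,v\}$, with $u=v$ if $|M|=1$. Consider the open set of states in which the opinions in $P$ are strictly above $x_u$, those in $N$ are strictly below $x_v$, and $x_u>x_v$ if $u\ne v$.

On this set, (a) gives $F_i(x)\ge x_v$ for $i\in P\cup M$ and $F_i(x)\le x_u$ for $i\in N\cup M$. Together with (c), it follows that $F_u(x)=x_v$ and $F_v(x)=x_u$. Hence
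\[
\tfrac{d}{dt}(x_u-x_v)=-2(x_u-x_v),\qquad \tfrac{d}{dt}(x_i-x_u)\ge-(x_i-x_u)\quad(i\in P),
\]
and the symmetric inequality holds for $N$. The open set is therefore positively invariant, and $x_u$ and $x_v$ have a common limit $c$. Since $x^*$ is an equilibrium, the sets $\{x^*>c\}\subseteq P$ and $\{x^*<c\}\subseteq N$ are cohesive. By (b) they are empty, so $x^*=c\one$.

(2) Consider any solution that does not oscillate, and let $c$ be an entry of its limit $x^*$. The rescaled vector $z(t)=e^t(x(t)-c\one)$ satisfies $\dot z=F(z)$. Let $S$ be the set of nodes with $z_i\ge0$ for all large $t$. The other nodes have $z_i\le0$ for all large $t$. By Lemma~\ref{lem:basic}, eventually $\dot z_i\ge0$ for $i\in T(S)$ and $\dot z_i\le0$ for $i\notin T(S)$.

Each $z_i$ is thus eventually monotone and has a limit in $[-\infty,\infty]$. Let $P$, $M$ and $N$ be the sets where this limit is positive, zero and negative. If $i\in T(P)$, then $\dot z_i$ is eventually bounded below by a positive constant, so $i\in P$. By symmetry,
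\begin{equation}\label{eq:PN}
T(P)\subseteq P,\qquad T(N)\subseteq N .
\end{equation}

Now assume in addition that $x^*=c\one$ and $x(0)\notin Z$. We show that $(P,M,N)$ is pivotal, which proves statement~2. Property (a) follows from~\eqref{eq:PN} and self-duality. By~\eqref{eq:mono}, a non-empty cohesive subset of $P$ or $N$ would stay bounded away from $c$, so (b) holds. Properties (a) and (b) force $M\ne\emptyset$.

If some $z_i$ with $i\in M$ is eventually zero, then Lemma~\ref{lem:null} with $j=i$ gives $M=\{i\}$, and (c) holds. Otherwise $M=M_+\cup M_-$, where $z_i$ is eventually positive on $M_+$ and eventually negative on $M_-$. Take $t$ large. Then no entry of $z$ vanishes, and the entries in $M$ are smaller in absolute value than all others.

For $i\in M_+$, the function $z_i$ decreases to zero and $F_i(z)$ is an entry of $z$, so $F_i(z)<0$. Thus $i\in T(N\cup M_-)$. Since $P\cup M$ is cohesive, $F_i(z)=z_j$ for some $j\in M_-$. The symmetric statements hold for $i\in M_-$. For $A\subseteq M$, define
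\[
T'(A)=\big[M_+\cap T(N\cup(A\cap M_-))\big]\cup\big[M_-\cap T(P\cup(A\cap M_+))\big].
\]
We have just seen that $T'(M)=M$, and $T'(\emptyset)=\emptyset$ by~\eqref{eq:PN}. Let $G$ be the min--max map of $T'$, and let $\chi=(|z_i|)_{i\in M}$. For $i\in M_+$ and $0\le\gamma\le\max_j\chi_j$,
\[
|F_i(z)|>\gamma\iff i\in T(\{-z>\gamma\})\iff i\in T'(\{\chi>\gamma\}),
\]
and likewise for $i\in M_-$. Hence $|F_i(z)|=G_i(\chi)$ on $M$, and $\dot\chi=-G(\chi)$ for all large $t$.

By Lemma~\ref{lem:backward}, at some large integer time $m$ there are distinct $i,j\in M$ with $z_j=F_i(z)=-z_i$. That is, $x_i(m)+x_j(m)=2c$. Lemma~\ref{lem:null} now gives $M=\{i,j\}$. Write $M_+=\{u\}$ and $M_-=\{v\}$. Then $u\in T(N\cup\{v\})$ and $v\in T(P\cup\{u\})$, which is (c).

(3) If the network is undirected, consider the cut $\sum_{i\in S}d_iw_i(\bar S)$. A move that adds $i$ changes it by $d_i\big(w_i(\bar S\setminus\{i\})-w_i(S)\big)<0$. By symmetry, a move that removes a node also decreases it. So there is no majority cycle.

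Assume now that there is no majority cycle, and fix a solution. Each $x_i$ is continuously differentiable. By Sard's theorem, almost every level $\gamma$ is a regular value of all the $x_i$. For such a level, the times at which some opinion equals $\gamma$ form a locally finite set.

At such a time $t>0$, a node crossing $\gamma$ upward gives more than half of its weight to $\{x(t)>\gamma\}$. A node crossing downward gives more than half of its weight to $\{x(t)<\gamma\}$. The set $\{x>\gamma\}$ therefore changes by a non-empty sequence of moves. No set can recur, so there are fewer than $2^n$ such times. An oscillating opinion $x_i$ would cross every level sufficiently close to $x_i^*$ more than $2^n$ times. Hence the solution does not oscillate, and the equivalence follows from statements~1 and~2.

For the rate, let $c$ be an entry of $x^*$, and define $z$ and $P$ as in (2). We claim that $\max\{z_i,0\}=o(t^m)$ whenever $i\notin T^m(P)$. This is clear for $m=0$. If $i\notin T^{m+1}(P)$, then $\dot z_i\le\max_{j\notin T^m(P)}z_j$, and integration gives the induction step. By~\eqref{eq:PN}, $T^n(P)$ is a cohesive subset of $P$, so by~\eqref{eq:mono} its members have limits above $c$. Every node with $x_i^*=c$ thus satisfies $\max\{x_i(t)-c,0\}=o(t^ne^{-t})$. The lower bound is symmetric.
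\end{proof}

\begin{remark}
The hypothesis of statement~3 cannot be dropped. On the directed cycle, $\V$ is the only non-empty cohesive set. There is no pivotal partition, yet every solution reaches consensus.
\end{remark}

\section{Further Discussion and Examples}

\emph{Comparison with averaging.} The flow $\dot x=Wx-x$ admits no analogue of Theorem~\ref{thm:rate}. Two groups joined by a link of weight $\varepsilon$ need time of order $1/\varepsilon$ to agree. Under the median, no choice of weights delays convergence beyond the quadratic bound. By Theorem~\ref{thm:dis}, the slowness of the directed cycle is also tied to its orientation: on undirected networks the asymptotic exponent is at least $1$, whatever the size of the group.

\emph{Decisive links.} Following~\cite{Mei24,Han}, a link $(i,j)$ is decisive if $w_i(S)>1/2>w_i(S\setminus\{j\})$ for some $S$. The sufficient condition for almost-sure disagreement in~\cite{Han} is that the graph of decisive links has no globally reachable node. This condition is not necessary, even on undirected networks.

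Take a simple $3$-regular graph with weights $1/3$. Every link is decisive, and a set is cohesive exactly when each member has at least two neighbors in it. In a pivotal partition, (a) rules out $|M|=1$. It also forces $u$ and $v$ to be adjacent and to have one neighbor each in $P$ and one each in $N$. By (b), $P$ induces a forest. By (a), each leaf of this forest needs an edge to $M$, and each isolated node needs two. Only two such edges exist, so $P$ is a path from a neighbor of $u$ to a neighbor of $v$. The same holds for $N$. Conversely, any partition of this form is pivotal.

Thus \emph{on a $3$-regular graph, consensus is reached from a set of positive measure if and only if the nodes are covered by two induced cycles that share exactly two nodes, these being adjacent.} Such a graph is Hamiltonian. The Petersen graph is not Hamiltonian, so almost every solution on it ends in disagreement, although it is connected and all its links are decisive.

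\emph{Ties.} The decisive-link condition has to be read as excluding exact half-weight ties. On a triangle with weights $1/2$, no link is decisive in the sense above. Nevertheless $\Med_i(x;W)$ is the middle opinion for every $i$, so consensus always occurs. Theorem~\ref{thm:dis} needs no such proviso, and here the partition into three singletons is pivotal.

\section{Conclusions}

For $n\ge3$ individuals, the worst-case convergence exponent of the continuous-time weighted-median dynamics lies between $1-\cos\frac{2\pi}{n+2}$ and $1-\cos\frac{2\pi}{n}$, and the upper bound on the error has an absolute prefactor. On networks without majority cycles, including all undirected networks, pivotal partitions decide whether disagreement is almost sure.

We have not optimized the prefactor; the proof gives $20e^{28n\mu_{n+2}}$, which tends to $20$ as $n$ grows. Two questions remain open. One is whether the directed cycle is exactly the slowest network for $n\ge5$. The other is to characterize the networks with majority cycles on which oscillating solutions reach consensus from a set of positive measure.

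\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

We have $F_i(x)>c$ exactly when $i\in T(S)$ for some $S\subseteq\{x>c\}$. Since $T$ preserves inclusion, this means $i\in T(\{x>c\})$. The same holds with $\ge$ in place of $>$. The lower bound in statement~1 is part of the definition, and the upper bound follows by taking $c=\max_{j\notin S}x_j$.

Minima and maxima preserve order and commute with non-decreasing functions. Also, $-F_i(-x)>c$ if and only if $i\notin T(\{x\le c\})$. This proves statement~2.

For statement~3, let $y=\sum_m\one_{S_m}$. The sets are nested, so $\one_{S_m}=g_m(y)$ for non-decreasing functions $g_m$. Apply statement~2 to $c+\sum_m\alpha_mg_m$ and to each $g_m$, and use $F(\one_S)=\one_{T(S)}$.

For statement~4, let $[\underline m,\overline m]$ be the set of minimizers of the convex piecewise linear function $z\mapsto\sum_jw_{ij}|z-x_j|$. Its right derivative at $c$ is $1-2w_i(S)$, where $S=\{x>c\}$. Thus $\underline m>c$ if and only if $w_i(S)>1/2$, and $\overline m>c$ if and only if $w_i(S)\ge1/2$. Since $\Med_i(x;W)=\max\{\underline m,\min\{x_i,\overline m\}\}$, we get $\{\Med(x;W)>c\}=T(S)$. The remaining claims are immediate from the formula for $T$. \qed

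\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

Because $[a,b)$ is a component of $U(x)$, we have $b\notin U(x)$. Hence $x_j\le b$ implies $F_j(x)\le b$. For the same reason, no node satisfies $x_j<a<F_j(x)$.

(1) If $\ell(\xi)>a$, then $\xi>0$ and $\ell(\xi+1)=b$, so~\eqref{eq:profile} holds.

(2) A longer interval would contain $p_I+1$ points at unit spacing. The set $I$ is the union of $p_I$ intervals $[x_j,F_j(x))$. So two of the points, $\xi_1<\xi_2$, have their $\ell$-values in the same such interval. Then~\eqref{eq:profile} gives
\[
F_j(x)\le\ell(\xi_1+1)\le\ell(\xi_2)<F_j(x),
\]
a contradiction.

(3) Let $x^+=F_h(x)$. Suppose that $\tilde\ell(\xi)>a$ and $x_i^+\le\tilde\ell(\xi)$. Note that $\ell(\xi+1)>a$. We first show that
\begin{equation}\label{eq:first}
F_i(x)\le\ell(\xi+1).
\end{equation}
If this fails, then the inequality
\[
(1-h)x_i+hF_i(x)\le(1-h)\ell(\xi)+h\ell(\xi+1)
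\]
forces $x_i<\ell(\xi)$. If $\ell(\xi)>a$, this contradicts~\eqref{eq:profile}. If $\ell(\xi)=a$, it gives $x_i<a<F_i(x)$, which is impossible.

Next, apply~\eqref{eq:profile} at $\xi+1$. Every $j$ with $x_j\le\ell(\xi+1)$ has $F_j(x)\le\ell(\xi+2)$, and hence $x_j^+\le\tilde\ell(\xi+1)$. In other words,
\[
\{x^+>\tilde\ell(\xi+1)\}\subseteq\{x>\ell(\xi+1)\}.
\]
Applying $T$ to both sides gives
\[
\{F(x^+)>\tilde\ell(\xi+1)\}\subseteq\{F(x)>\ell(\xi+1)\}.
\]
By~\eqref{eq:first}, $i$ does not belong to the right-hand set. Therefore $F_i(x^+)\le\tilde\ell(\xi+1)$.

Finally, let $\hat\ell=\max\{a',\min\{\tilde\ell,b'\}\}$. It is continuous, non-decreasing, piecewise linear and onto $[a',b']$. Suppose that $\hat\ell(\xi)>a'$ and $x_i^+\le\hat\ell(\xi)$. Then $\tilde\ell(\xi)>a$ and $x_i^+\le\min\{\tilde\ell(\xi),b'\}$. The preceding argument and $b'\notin U(x^+)$ give
\[
F_i(x^+)\le\min\{\tilde\ell(\xi+1),b'\}\le\hat\ell(\xi+1).
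\]
So $\hat\ell$ is a profile of $[a',b')$. \qed

\section{Proof of Lemma~\ref{lem:error}}\label{app:error}

If $c\notin U(x(k))\cap D(x(k))$ for some $k$, then by Lemma~\ref{lem:nested} the set $\{x(k')>c\}$ is monotone for $k'\ge k$, and so is eventually constant. Such levels are dense, because $\kappa(k)\to0$. Hence each coordinate converges. By continuity, the limit $x^*$ is a fixed point.

Fix $i$ and $k$, and take any $c>x_i^*$ outside $U(x(k))\cap D(x(k))$. The infimum of such $c$ is at most $x_i^*+\kappa(k)$. We show that
\begin{equation}\label{eq:upper}
x_i(k+s)\le c+\beta_s\eta(k).
\end{equation}
This gives $x_i(k+s)-x_i^*\le\kappa(k)+\beta_s\eta(k)$, and the dual system gives the matching lower bound.

If $c\notin D(x(k))$, then a node above $c$ at some step $k'\ge k$ stays above $c$ forever. Since $x_i^*<c$, we have $x_i(k+s)\le c$.

If $c\notin U(x(k))$, put $S=\{x(k)>c\}$. The sets $T^m(S)$ decrease, and they equal a fixed set $S_\infty=T(S_\infty)$ for $m\ge n$. By~\eqref{eq:mono}, $x_j^*>c$ for $j\in S_\infty$, so $i\notin S_\infty$. Statement~3 of Lemma~\ref{lem:basic} and induction on $s$ give, for $\alpha,\gamma\ge0$,
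\begin{equation}\label{eq:binomial}
F_h^s\big(c\one+\alpha\one_S+\gamma\one_{S_\infty}\big)=c\one+\alpha\sum_mB_s(m)\one_{T^m(S)}+\gamma\one_{S_\infty}.
\end{equation}
Outside $S_\infty$, the entries of the right-hand side are at most $c+\alpha\beta_s$.

For large $\alpha$ we have $x(k)\le c\one+\alpha\one_S$. Since $F_h$ preserves order and $\beta_s\to0$ as $s\to\infty$, it follows that $x_j^*\le c$ for all $j\notin S_\infty$. Therefore
\[
x(k)\le c\one+\eta(k)\one_S+\gamma\one_{S_\infty}
\]
for large $\gamma$. A second application of~\eqref{eq:binomial} proves~\eqref{eq:upper}. \qed

\section{Proof of Lemma~\ref{lem:null}}\label{app:null}

For $k\notin\{i,j\}$, consider the Borel set
\[
Z_{ijk}=\Big\{x\in\R^n:\ \lim_{t\to\infty}e^t\Big(\phi_k(t,x)-\frac{x_i+x_j}{2}\Big)=0\Big\}.
\]
Let $x'$ be obtained from $x$ by raising the $k$-th coordinate by $\varepsilon>0$. Then $\phi(t,x')\ge\phi(t,x)$, so
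\[
\frac{d}{dt}\Big[e^t\big(\phi_k(t,x')-\phi_k(t,x)\big)\Big]=e^t\big(F_k(\phi(t,x'))-F_k(\phi(t,x))\big)\ge0 .
\]
The bracket is therefore at least $\varepsilon$ at all times, and $x$ and $x'$ cannot both lie in $Z_{ijk}$. By Fubini's theorem, $Z_{ijk}$ is null.

The vector field is globally Lipschitz, so $\phi(m,\cdot)$ has a Lipschitz inverse. The preimage of $Z_{ijk}$ under $\phi(m,\cdot)$ is thus null. Take $Z$ to be the union of these preimages over all $i,j,k$ and all integers $m\ge0$. \qed

\section{Proof of Lemma~\ref{lem:backward}}\label{app:backward}

Let $T'$ be the set map of $G$, and let $\psi_s$ be the flow of $G-\mathrm{id}$. The function $y(t)=e^t\chi(t)$ satisfies $\dot y=y-G(y)$. Hence $y(t-s)=\psi_s(y(t))$ for $0\le s\le t$. In particular, $\min_jy_j(t)\le\min_jy_j(0)$.

Let $\delta>0$ be the smallest positive entry among the finitely many vectors $\psi_1(\one_S)$, $S\subseteq J$. We claim that
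\begin{equation}\label{eq:harnack}
y_i(t)\ge\delta\max_{0\le t'\le t}y_i(t')\qquad\text{for all }i\text{ and }t .
\end{equation}
Take $\gamma>y_i(t)/\delta$, let $S=\{y(t+1)>\gamma\}$, and let $Q$ be the set of zero entries of $\psi_1(\one_S)$. Since $y(t+1)\ge\gamma\one_S$, we have $y(t)\ge\gamma\psi_1(\one_S)$, and so $i\in Q$.

The non-negative function $\zeta(s)=e^s\psi_s(\one_S)$ satisfies $\dot\zeta=G(\zeta)\ge0$. Its coordinates in $Q$ therefore vanish on all of $[0,1]$. It follows that $Q\cap S=\emptyset$ and that $G_j(\zeta(1))=0$ for $j\in Q$. The latter means $T'(\bar Q)\subseteq\bar Q$. By~\eqref{eq:mono},
\[
y_i(t')\le\max_{j\in Q}y_j(t+1)\le\gamma\qquad\text{for all }t'\le t+1,
\]
which proves~\eqref{eq:harnack}.

By~\eqref{eq:harnack}, each coordinate of $y$ is bounded or tends to infinity. The set $K$ of bounded coordinates is non-empty, because $\min_jy_j$ is bounded. No $i\in K$ belongs to $T'(\bar K)$, since then $\dot y_i\to-\infty$, contradicting positivity. Hence $A\mapsto K\cap T'(A\cup\bar K)$ defines a min--max map $G^K$ on $K$.

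Let $y_K$ be the restriction of $y$ to $K$. For $t$ beyond some $t_1$, all coordinates outside $K$ exceed those in $K$, and then $G_i(y)=G^K_i(y_K)$ for $i\in K$. So for $t'\ge t\ge t_1$, the flow of $G^K-\mathrm{id}$ carries $y_K(t')$ to $y_K(t)$ in time $t'-t$. All these points therefore have the same limit $y^*$ under that flow. Statement~1 of Theorem~\ref{thm:rate}, with $m=\max\{|K|,3\}$ in place of $n$, gives
\[
\|y_K(t)-y^*\|_\infty\le C\,\Delta(y_K(t'))\,e^{-\mu_{m+2}(t'-t)} .
\]
Since $y_K$ is bounded, letting $t'\to\infty$ shows that $y_K(t)=y^*$ for all $t\ge t_1$. Thus $G_i(y)=y_i$, and equivalently $G_i(\chi)=\chi_i$, for every $i\in K$ and $t\ge t_1$. \qed

\end{document}
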